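\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Siegel--Weil Formula for Even Modular Lattices in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{BS}, Belfiore and Sol\'e bounded the best secrecy gain of even unimodular lattices with the Siegel--Weil formula, and asked for such a formula for $\ell$-modular lattices. These lattices generally fill only a small part of their genus. We give an asymptotic formula for every fixed squarefree $\ell>1$. As the dimension $n$ tends to infinity through multiples of $4$, the average theta series of the even $\ell$-modular lattices is an explicit Eisenstein series, and their number is an explicit product of $L$-values, both with relative error at most $n^{-n/4+o(n)}$. Almost all of these lattices have no automorphism besides $\pm1$, are Hermitian over $\Z[\sqrt{-\ell}]$, and attain their secrecy gain at the symmetry point. That gain is, up to a factor $1+o(1)$, the largest of any lattice.
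\end{abstract}

\section{Introduction}

On Wyner's wiretap channel \cite{Wyner}, Alice speaks to Bob while Eve listens through a noisier channel, and secrecy comes from sending a random element of a coset. When the noise is Gaussian and the cosets are those of a lattice, Eve's chance of guessing the message is controlled by the theta series of that lattice. This led Belfiore and Oggier \cite{BO} to rank lattices by their secrecy gain.

Belfiore and Sol\'e \cite{BS} averaged over all even unimodular lattices with the Siegel--Weil formula, and found that the secrecy gain can grow exponentially with the dimension. They ended by asking for the corresponding formula for the $\ell$-modular lattices of Quebbemann \cite{Queb}. The secrecy gains of many individual modular lattices have since been computed, and in small dimensions they often beat the unimodular ones \cite{LOS}. It was conjectured in \cite{OSB} that the gain is attained at the symmetry point $y=1/\sqrt\ell$, which is false in general \cite{ES}.

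The difficulty in the question of \cite{BS} is that a Siegel--Weil formula averages over a genus, which is defined by local conditions, while being similar to one's dual is a global condition. Modular lattices are usually classified by listing a whole genus and testing its members \cite{SH}. In dimension $n$ such a genus has $n^{(1/4+o(1))n^2}$ members, and we shall see that only $n^{(1/8+o(1))n^2}$ lattices are modular. An average over the genus therefore says nothing about them. To our knowledge, no asymptotic formula was known for their number, their mass or their average theta series.

In this paper we determine all three for even lattices, when $\ell>1$ is a fixed squarefree integer and $n=2k$ is a large multiple of $4$. The main result is
\[
\sum_{\Lambda\ \text{even $\ell$-modular}}\frac{\Theta_\Lambda(y)}{|\Aut(\Lambda)|}
=\frac{H_n}{2}\cdot\frac{E_k(y)+(-\ell)^{k/2}E_k(\ell y)}{1+(-\ell)^{k/2}}
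\Bigl(1+O\bigl(n^{-n/4+o(n)}\bigr)\Bigr),
\]
uniformly in $y>0$, where $H_n$ is the product (\ref{eq:H}). It rests on a structure theorem: almost every such lattice admits exactly two similarities $\pm\sigma$ from its dual onto itself, and they satisfy $\sigma^2=-\ell$. We deduce that almost all of these lattices satisfy the conjecture of \cite{OSB} and have an asymptotically optimal secrecy gain.

Several ingredients are classical. Hermitian lattices are a standard source of modular lattices \cite{Bachoc}, and their mass and Siegel--Weil formulas are due to Braun and Weil \cite{Braun,Weil65}. Masses of forms with a group action are studied in \cite{Morales}. The closest earlier result is Bannai's theorem \cite{Bannai} that almost all the mass of unimodular lattices is carried by those with trivial group, and we borrow from it the idea of cutting a lattice along the eigenspaces of a symmetry. The new point is that one Hermitian family outweighs all other modular lattices together.

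Section \ref{sec:not} fixes the notation. Section \ref{sec:quad} treats similarities that satisfy a quadratic equation and gives an exact weighted formula. Section \ref{sec:asym} shows that the other lattices are negligible. Section \ref{sec:wire} draws the consequences for the wiretap channel.

\section{Notations and previous results}\label{sec:not}

Throughout, $\ell>1$ is squarefree and $n=2k$ with $k$ even. The letter $C$ denotes constants larger than $1$ that depend only on $\ell$ and may change from line to line.

\subsection{Theta series and secrecy gain}

A Euclidean lattice $\Lambda$ has dual $\Lambda^\star$, Gram determinant $\det\Lambda$ and theta series
\[
\Theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y\|x\|^2},\qquad y>0 .
\]
In dimension $n$, Jacobi's formula reads
\begin{equation}\label{eq:jacobi}
\Theta_\Lambda(y)=(\det\Lambda)^{-1/2}\,y^{-k}\,\Theta_{\Lambda^\star}(1/y).
\end{equation}
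We write $\vartheta_3=\Theta_{\Z}$ and $\theta=\vartheta_3(1)=\pi^{1/4}/\Gamma(3/4)\simeq1.086$. The Eisenstein series of weight $k\ge4$, evaluated at $z=iy$, is
\[
E_k(y)=\frac12\sum_{\gcd(c,d)=1}(ciy+d)^{-k}.
\]

\begin{definition}[\cite{BO,OSB}]
The \emph{secrecy function} and the \emph{secrecy gain} of an $n$-dimensional lattice of volume $v^n$ are
\[
\Xi_\Lambda(y)=\frac{\vartheta_3(v^2y)^n}{\Theta_\Lambda(y)},\qquad
\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y).
\]
\end{definition}

\subsection{Modular lattices}

By a \emph{similarity} we mean a linear map $\sigma$ with $\|\sigma x\|^2=\ell\|x\|^2$.

\begin{definition}
An integral lattice $\Lambda$ is \emph{$\ell$-modular} if $\sigma\Lambda^\star=\Lambda$ for some similarity $\sigma$. We call $\sigma$ a \emph{modularity} of $\Lambda$, and we call it \emph{skew} if $\sigma^2=-\ell$.
\end{definition}

An $\ell$-modular lattice has exactly $|\Aut(\Lambda)|$ modularities. We denote by $s(\Lambda)$ the number of skew ones, and by $\Omega_n$ the set of isometry classes of even $\ell$-modular lattices of dimension $n$. For these lattices $v^2=\sqrt\ell$, and (\ref{eq:jacobi}) becomes
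\begin{equation}\label{eq:sym}
\Theta_\Lambda(y)=(\sqrt\ell\,y)^{-k}\,\Theta_\Lambda\bigl(1/(\ell y)\bigr).
\end{equation}

Taking duals in $\sigma\Lambda^\star=\Lambda$ gives $\sigma\Lambda=\ell\Lambda^\star$, so $\sigma^2/\ell$ is an automorphism of $\Lambda$. We need a weaker notion that passes to sublattices.

\begin{definition}
A \emph{pair} $(\Lambda,\sigma)$ consists of a lattice and a similarity such that
\[
\sigma\Lambda\subseteq\Lambda\subseteq\sigma\Lambda^\star,\qquad \sigma^2/\ell\in\Aut(\Lambda).
\]
Its \emph{defect} is $[\sigma\Lambda^\star:\Lambda]=\ell^{-(\dim\Lambda)/2}\det\Lambda$.
\end{definition}

The lattice of a pair is integral, and its intersection with a $\sigma$-stable rational subspace is again a pair. The pairs of defect $1$ are the $\ell$-modular lattices equipped with a modularity.

The \emph{mass} of a family of objects is the sum of $1/|\Aut|$ over its isomorphism classes. By the orbit--stabilizer formula, the mass of lattices with some extra structure is the sum over lattices $\Lambda$ of the number of structures on $\Lambda$ divided by $|\Aut(\Lambda)|$.

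A lattice of rank $N$ has fewer than $p^N$ overlattices of prime index $p$, hence at most $j^N$ of index $j$. Therefore
\begin{equation}\label{eq:over}
\#\{\text{overlattices of index}\le I\}\le I^{N+1}.
\end{equation}

\subsection{Two bounds on theta series}

The reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS} states that $\Theta_\Lambda\bigl(100(\log n+2)^2\bigr)\le3/2$ whenever all sublattices of $\Lambda$ have determinant at least $1$. By (\ref{eq:jacobi}), $y^k\Theta_\Lambda(y)$ increases with $y$. Hence every integral lattice of dimension $n$ satisfies
\begin{equation}\label{eq:rs}
\Theta_\Lambda(1/\sqrt\ell)\le(C\log n)^n .
\end{equation}

In the other direction, Cohn and de Courcy-Ireland \cite[Theorem 1.2]{CC} proved that every $n$-dimensional lattice with $\rho$ points per unit volume satisfies
\begin{equation}\label{eq:cc}
\Theta_\Lambda(1)\ge1+\rho-o(1)\qquad(n\to\infty),
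\end{equation}
uniformly in $\Lambda$ and for $\rho$ in any compact subset of $(0,\infty)$.

\section{Quadratic similarities}\label{sec:quad}

\subsection{Types}

Let $(\Lambda,\sigma)$ be a pair. The eigenvalues of $\sigma$ are algebraic integers of modulus $\sqrt\ell$. So the irreducible factors of its characteristic polynomial have even degree, and a quadratic factor is either $X^2-\ell$ or $X^2-tX+\ell$ with $t^2<4\ell$. In the second case $t^2/\ell-2$ is a sum of two eigenvalues of the automorphism $\sigma^2/\ell$. It is therefore an integer, and $\ell$ divides $t$. The possible quadratic factors are thus
\begin{equation}\label{eq:types}
X^2+\ell,\qquad X^2-\ell,\qquad X^2\pm\ell X+\ell\quad(\text{only for }\ell=2,3).
\end{equation}

For $f$ in this list, say that a pair has \emph{type $f$} if $f(\sigma)=0$. Put $\cR=\Z[\sigma]$. Let $\Delta$ be its discriminant, $K$ its fraction field and $\cO$ the maximal order of $K$. Taking adjoints induces complex conjugation on $K$ if $K$ is imaginary, and the identity if $K$ is real. We use the word Hermitian in both cases.

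There is a unique Hermitian form $h$ on $\Q\Lambda$ with $\langle x,x'\rangle=\frac12\Tr h(x,x')$. The condition $\Lambda\subseteq\sigma\Lambda^\star$ says that
\[
h(\Lambda,\Lambda)\subseteq\fa,\qquad \fa=\frac{2\sigma}{f'(\sigma)}\,\cR .
\]
Note that $\fa=\cR$ when $f=X^2\pm\ell$. Pairs of type $f$ and dimension $2m$ are therefore the same as totally positive $\fa$-valued Hermitian $\cR$-lattices of rank $m$.

The index $[\cO:\cR]$ is $1$ or $2$. A lattice over a quadratic order is a direct sum of ideals \cite{Bass}, each invertible over its multiplier ring. So $\Lambda_p=\Lambda\otimes\Z_p$ is isomorphic to $M_p=\cR_p^m$, except that for $p=2$ and $\cR\ne\cO$ it is isomorphic to
\[
M_2=\cR_2^a\oplus\cO_2^b,\qquad a+b=m .
\]
We put $b=0$ when $\cR=\cO$. Let $h_p$ be the Gram matrix of $h$ in a corresponding basis, and let $\nu(h)=N_{K/\Q}(\det h)$. The form $\frac12\Tr h$ on $\cR^m$ has determinant $(|\Delta|/4)^m\nu(h)$. Hence the defect $D$ and the integer $b$ determine every $|\nu(h_p)|_p$, and
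\begin{equation}\label{eq:nu}
\prod_p|\nu(h_p)|_p^{-1}=4^b\,D\,(4\ell/|\Delta|)^m .
\end{equation}

\subsection{The mass of a genus}

Bases over $\Z$ of the matrices $\Mat_m(\cR)$ and of the Hermitian matrices $\Herm_m(\fa)$ define measures $dX$ and $dh$ at each place $v$ of $\Q$. Put $w=m$ if $K$ is imaginary and $w=m+1$ if $K$ is real, so that $h\mapsto Ah\bar A^{T}$ has Jacobian $N_{K/\Q}(\det A)^w$.

The isometry group of $h$ is a fibre of the map $X\mapsto Xh\bar X^T$. We give it the measure $|\nu(h)|_v^{w/2}\,dX/dh$, which does not depend on the basis. Let $\beta_p$ be the volume of $\Aut(\Lambda_p,\sigma)$, and let $\beta_\infty$ be the volume of the compact isometry group at infinity.

The factors $|\nu(h)|_v$ cancel by the product formula. So the mass formulas of Braun and Siegel, in the language of Tamagawa numbers \cite{Braun,Weil82,GHY}, say that the genus of the pair has mass
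\begin{equation}\label{eq:mass}
2\prod_v\beta_v^{-1}\quad(K\text{ imaginary}),\qquad\qquad
\prod_v2^{\omega_v}\beta_v^{-1}\quad(K\text{ real},\ m\ge3).
\end{equation}
Here the primes are taken in increasing order, and $\omega_v$ is the number of places of $K$ above $v$.

We will not need to classify the local lattices. All fibres of the map from $\GL(M_p)$ onto the orbit of $h_p$ have the same volume. Hence, if $\mathcal S$ is a $\GL(M_p)$-stable set of forms on $M_p$ on which $|\nu|_p$ is constant, then
\begin{equation}\label{eq:local}
\sum_{\text{classes in }\mathcal S}\beta_p^{-1}=|\nu|_p^{-w/2}\,\frac{\vol\mathcal S}{\vol\GL(M_p)} .
\end{equation}

We record three evaluations.

\subsubsection{Unramified primes}
Let $p$ be unramified in $K$, and consider unimodular forms over $\cO_p$. If $K$ is imaginary with character $\psi$, there is a single class. The proportion of invertible matrices divided by the proportion of unimodular forms is
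\begin{equation}\label{eq:unram}
\prod_{j=1}^m\bigl(1-\psi(p)^jp^{-j}\bigr),
\end{equation}
and this is $\beta_p$ when $p\nmid2\ell D$. If $K$ is real, $m\ge3$ and $p\nmid2\ell D$, then the class is determined by $\det h$ modulo squares. The orders of the finite orthogonal groups give $2^{-\omega_p}\beta_p\ge\prod_{j\ge2}(1-p^{-j})^4$.

\subsubsection{The module $M_p$}
A free module has an endomorphism ring of volume $1$, and its $\fa$-valued forms have volume $1$. Suppose $b>0$. The conductor $2\cO_2$ has index $2$ in $\cR_2$. A form on $M_2$ is $\cR_2$-valued when its $a\times a$ block has entries in $\cR_2$ and all its other entries lie in $2\cO_2$. The four blocks of $\End(M_2)$ have entries in $\cR_2$, $\cO_2$, $2\cO_2$ and $\cO_2$. Thus
\begin{equation}\label{eq:vols}
\vol\{\cR_2\text{-valued forms}\}=2^{-ab-b(b+1)/2},\qquad \vol\End(M_2)=2^{b^2}.
\end{equation}
An endomorphism of $M_2$ is invertible exactly when its two diagonal blocks are. In all cases, invertibility is thus tested on at most three square matrices over finite fields, so $\GL(M_p)$ fills at least $4^{-3}$ of $\End(M_p)$.

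\subsubsection{The place at infinity}
For Lebesgue measures, integrating $e^{-\mathrm{tr}\,X\bar X^T}$ gives the volume $\prod_{j\le m}\pi^j/(j-1)!$ for the unitary group and $\prod_{j\le m}\pi^{j/2}/\Gamma(j/2)$ for the orthogonal group. If $K$ is imaginary, $\cR$ and $\fa$ have covolumes $\sqrt{|\Delta|}/2$ and $2\ell/\sqrt{|\Delta|}$ in $\mathbb C$. Also $\fa\cap\mathbb R$ is $\Z$ for $X^2+\ell$ and $2\Z$ otherwise. If $K$ is real, $\cR$ has covolume $2\sqrt\ell$ in $\mathbb R^2$. Put
\[
U_m=\prod_{j=1}^m(j-1)!\,\Bigl(\frac{\sqrt\ell}{\pi}\Bigr)^{j},\qquad
A_f(m)=\beta_\infty^{-1}\,(4\ell/|\Delta|)^{mw/2}.
\]
These values give
\begin{equation}\label{eq:arch}
A_f(m)=\begin{cases}
U_m & f=X^2+\ell,\\[2pt]
\prod_{j=1}^m(2\sqrt\ell)^{j-1}\,\Gamma(j/2)^2\,\pi^{-j} & f=X^2-\ell,\\[2pt]
2^{-m}\bigl(|\Delta|/(4\ell)\bigr)^{m(m-1)/4}\,U_m & f=X^2\pm\ell X+\ell .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:mass}
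Let $m\ge3$. The pairs of type $f$, dimension $2m$ and defect $D$ have mass at most $(CD)^{Cm}U_m$ if $f=X^2+\ell$, and at most $(CD)^{Cm}m^{-m/2}U_m$ for the other types.
\end{lemma}

\begin{IEEEproof}
Let $S$ be the set of primes dividing $2\ell D$. If $K$ is real, $\det h$ has even valuation outside $S$, so it lies in one of at most $C^{|S|}$ classes modulo squares; fix one. In both cases a genus is then determined by its localizations at $S$, and the primes outside $S$ contribute at most $C^{|S|}$ to (\ref{eq:mass}).

Sum (\ref{eq:mass}) over all localizations at $S$, using (\ref{eq:local}), (\ref{eq:nu}) and (\ref{eq:vols}). The total mass is at most
\[
C^{|S|}\,A_f(m)\,D^{w/2}\sum_{b=0}^m2^{\,bw-ab-b(b+1)/2-b^2}.
\]
Since $w\le a+b+1$, the exponent is at most $-b(b-1)/2$, and the sum is bounded. Moreover $2^{|S|}\le2\ell D$.

It remains to compare the lines of (\ref{eq:arch}). The duplication formula gives $2^{j-1}\Gamma(j/2)^2\le C\,(j-1)!/\sqrt j$, and in the third line $|\Delta|/(4\ell)\le1/2$. So both of the last two lines are at most $C^mm^{-m/2}U_m$.
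\end{IEEEproof}

\subsection{An exact weighted formula}

Define
\[
E_{k,\ell}(y)=\frac{E_k(y)+(-\ell)^{k/2}E_k(\ell y)}{1+(-\ell)^{k/2}}
\]
and
\begin{equation}\label{eq:H}
H_n=2^{-k}c_k\,\bigl(1+(-\ell)^{-k/2}\bigr)\prod_{j=1}^k(j-1)!\,\Bigl(\frac{\sqrt\ell}{\pi}\Bigr)^{j}L_j .
\end{equation}
Here $L_j=\zeta(j)$ for even $j$, and $L_j=\sum_{r\ge1\text{ odd}}\bigl(\frac{-\ell}{r}\bigr)r^{-j}$ for odd $j$. The factor $c_k$ is $1$ unless $\ell\equiv3\pmod4$, in which case
\[
c_k=\sum_{\substack{0\le b\le k\\ b\text{ even}}}2^{-b(b-1)/2}\,
\frac{\prod_{(k-b)/2<j\le k/2}(1-4^{-j})}{\prod_{j=1}^b\bigl(1-(\lambda/2)^j\bigr)},
\qquad\lambda=(-1)^{(\ell+1)/4}.
\]
We have $c_k\ge1$, and $\prod_{j\le k}L_j$ is bounded away from $0$. Hence
\begin{equation}\label{eq:size}
H_n\ge C^{-n}U_k,\qquad \log U_k=\tfrac18n^2\log n+O(n^2).
\end{equation}

\begin{theorem}\label{thm:exact}
Let $\ell>1$ be squarefree and $4\mid n$. Then $\sum_{\Lambda\in\Omega_n}s(\Lambda)/|\Aut(\Lambda)|=H_n$. If $n\ge8$, then
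\[
\sum_{\Lambda\in\Omega_n}\frac{s(\Lambda)}{|\Aut(\Lambda)|}\,\Theta_\Lambda(y)=H_n\,E_{k,\ell}(y).
\]
\end{theorem}

\begin{IEEEproof}
The first sum is the mass of the even pairs of type $X^2+\ell$, rank $m=k$ and defect $1$.

\emph{Local masses.} The place at infinity gives $U_k$, and a prime $p\nmid2\ell$ gives the inverse of (\ref{eq:unram}).

Let $p\mid2\ell$ and let $\Lambda_p$ be free. The ring $\cR_p$ is local with residue field $\F_p$, and $h_p$ is unimodular when its reduction, a symmetric matrix, is nonsingular. For odd $p$ this condition has volume $\prod_{j\le k/2}(1-p^{1-2j})$. For $p=2$ the lattice is even when the diagonal of $h_2$ is even. The reduction is then alternating, and the volume is the same product times $2^{-k}$. Since $\GL(M_p)$ has volume $\prod_{j\le k}(1-p^{-j})$, the sum (\ref{eq:local}) equals
\[
\prod_{j\le k/2}(1-p^{-2j})^{-1},\qquad\text{multiplied by $2^{-k}$ if $p=2$.}
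\]

If $\ell\equiv3\pmod4$, we must add the modules with $b>0$. Write $h_2=\bigl(\begin{smallmatrix}A&2B\\2\bar B^T&2A'\end{smallmatrix}\bigr)$. The defect is odd exactly when $A$ and $A'$ are invertible, and the lattice is even exactly when $A$ has even diagonal. So $a$ and $b$ are even. Apply the previous computation to $A$, and (\ref{eq:unram}) to $A'$ with $\psi(2)=\lambda$. By (\ref{eq:vols}), the sum (\ref{eq:local}) equals
\[
2^{\,bk-ab-b(b+1)/2-b^2}\cdot2^{-a}\prod_{j\le a/2}(1-4^{-j})^{-1}\prod_{j\le b}\bigl(1-(\lambda/2)^j\bigr)^{-1}.
\]
The total power of $2$ is $2^{-k-b(b-1)/2}$, so summing over $b$ multiplies the free term by $c_k$. The product of all local masses is therefore $2^{-k}c_kU_k\prod_{j\le k}L_j$.

\emph{Signs.} For $p\mid\ell$, the function $\|x\|^2/2$ induces a nondegenerate quadratic form $q_p$ on $\Lambda_p/\sigma\Lambda_p\cong\F_p^k$. Put $\epsilon_p=1$ if $q_p$ is split and $\epsilon_p=-1$ otherwise. For every $t\in\F_p^\times$, the mean of $e^{2\pi itq_p/p}$ is $\epsilon_pp^{-k/2}$. The measure $dh$ induces the uniform measure on quadratic forms, and the order of the orthogonal group of $q_p$ is proportional to $p^{k/2}-\epsilon_p$. So the sign $\epsilon_p$ carries the fraction $\frac12(1+\epsilon_pp^{-k/2})$ of the local mass.

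By Landherr's theorem \cite[Ch.~10]{Scharlau}, a family of local lattices comes from a positive definite global one if and only if the Hilbert symbols $(\det h_p,-\ell)_p$ have product $1$. These symbols are as follows.
\begin{itemize}
\item For $p\nmid2\ell$ the symbol is $1$.
\item For odd $p\mid\ell$ it is $\bigl(\frac{-1}{p}\bigr)^{k/2}\epsilon_p$.
\item For $p=2$ and $\ell\equiv3\pmod4$ it is $\lambda^b=1$.
\item For $p=2$ and $\ell\not\equiv3\pmod4$, the matrix $h_2$ splits into blocks $\bigl(\begin{smallmatrix}2u_j&1\\1&2v_j\end{smallmatrix}\bigr)$. So $\det h_2=(-1)^{k/2}(1+4t)$ with $t\equiv\sum u_jv_j\pmod 2$. For odd $\ell$ the symbol does not depend on $t$. For even $\ell$ it is a constant times $(-1)^t$, and $(-1)^t=\epsilon_2$ because $t$ is the Arf invariant of $q_2$.
\end{itemize}
The global condition thus has the form $\prod_{p\mid\ell}\epsilon_p=\iota$, where the sign $\iota$ depends only on $\ell$ and $k$. In particular it can be satisfied. The $p$-part of $\Lambda^\star/\Lambda=\sigma^{-1}\Lambda/\Lambda$ carries a multiple of $q_p$, so Milgram's formula \cite[Ch.~5]{Scharlau} gives $\iota=e^{2\pi in/8}=(-1)^{k/2}$.

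For $c\mid\ell$ write $\epsilon_c=\prod_{p\mid c}\epsilon_p$. Inserting the indicator $\frac12(1+\iota\epsilon_\ell)$, we find
\begin{equation}\label{eq:signs}
\sum_{\epsilon_\ell=\iota}\epsilon_c\prod_{p\mid\ell}\frac{1+\epsilon_pp^{-k/2}}2=\frac{c^{-k/2}+\iota\,(\ell/c)^{-k/2}}2 .
\end{equation}
The case $c=1$, together with (\ref{eq:mass}), shows that the total mass is $H_n$.

\emph{Theta series.} As a function of $z=iy$, each $\Theta_\Lambda$ is a modular form of weight $k$ for $\Gamma_0(\ell)$. By the Siegel--Weil theorem for unitary groups \cite{Weil65}, its weighted average over a Hermitian genus of rank $k>2$ is an Eisenstein series. Such a series is determined by its constant terms at the cusps $1/c$, $c\mid\ell$. So we compare the limits of $y^k$ times the value at $z=1/c+iy$, as $y\to0$.

For $\Theta_\Lambda$ the limit is $\ell^{-k/2}$ times the mean of $e^{\pi i\|x\|^2/c}$ over $\Lambda/c\Lambda$, that is, $\epsilon_c(c\ell)^{-k/2}$. By (\ref{eq:signs}), its average is
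\[
\frac{c^{-k}+\iota\,\ell^{-k/2}}{\ell^{k/2}+\iota}.
\]
For the Eisenstein series in the variables $z$ and $\ell z$, the limits are $\iota c^{-k}$ and $\iota\ell^{-k}$. So $E_{k,\ell}$ has the same limit as the average.
\end{IEEEproof}

As in \cite{BS}, the smallest theta series is at most the average. Hence for every $n\ge8$ divisible by $4$,
\[
\boxed{\ \max_{\Lambda\in\Omega_n}\chi_\Lambda\ \ge\ \frac{\theta^n}{E_{k,\ell}(1/\sqrt\ell)}\ }
\]

Table \ref{tab:ex} checks the value of $H_n$ in three cases where $\Omega_n$ has one element. For instance, the skew modularities of $D_4$ are the left and right multiplications by the $12$ pure Hurwitz quaternions of norm $2$.

\begin{table}[h]
\centering
\caption{The constant $H_n$ and the ratio $s(\Lambda)/|\Aut(\Lambda)|$}\label{tab:ex}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\ell$ & $n$ & $\Lambda$ & $s(\Lambda)$ & $|\Aut(\Lambda)|$ & $H_n$ from (\ref{eq:H})\\
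\hline\hline
$2$ & $4$ & $D_4$ & $24$ & $1152$ & $1/48$\\ \hline
$2$ & $8$ & $D_4\perp D_4$ & $24^2+1152$ & $2\cdot1152^2$ & $1/1536$\\ \hline
$3$ & $4$ & $A_2\perp A_2$ & $2^2+12$ & $288$ & $1/18$\\ \hline
\end{tabular}
\end{table}

\section{Asymptotic Analysis}\label{sec:asym}

Theorem \ref{thm:exact} ignores every lattice without a skew modularity, and it gives the others unknown weights. We now remove both defects.

\subsection{A Siegel--Weil formula for even modular lattices}

Call $\Lambda\in\Omega_n$ \emph{generic} if $\Aut(\Lambda)=\{\pm1\}$ and its two modularities are skew. Put $\varepsilon_n=(C\log n)^n\,n^{-n/4}$.

\begin{theorem}\label{thm:generic}
Fix a squarefree $\ell>1$. For all large $n$ divisible by $4$, at most $C^nn^{-n/4}H_n$ classes in $\Omega_n$ are not generic, and
\[
H_n\le|\Omega_n|\le\bigl(1+C^nn^{-n/4}\bigr)H_n .
\]
\end{theorem}

\begin{theorem}\label{thm:sw}
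Fix a squarefree $\ell>1$. For all large $n$ divisible by $4$, and uniformly in $y>0$,
\[
\boxed{\ \sum_{\Lambda\in\Omega_n}\frac{\Theta_\Lambda(y)}{|\Aut(\Lambda)|}=\frac{H_n}2\,E_{k,\ell}(y)\,\bigl(1+O(\varepsilon_n)\bigr)\ }
\]
and
\[
\sum_{\Lambda\in\Omega_n}\Theta_\Lambda(y)=H_n\,E_{k,\ell}(y)\,\bigl(1+O(\varepsilon_n)\bigr).
\]
In particular, the mass of $\Omega_n$ is $\frac12H_n(1+O(\varepsilon_n))$.
\end{theorem}

A lattice that is not generic has a modularity that is not skew, or two skew modularities $\sigma$ and $\sigma g$ with $g\ne\pm1$. The next definition covers both situations.

\begin{definition}
A \emph{triple} $(\Lambda,\sigma,g)$ is a pair together with $g\in\Aut(\Lambda)$ such that either
\[
\text{(I)}\quad\sigma^2=\ell g,\qquad\qquad\text{or}\qquad\qquad
\text{(II)}\quad\sigma^2=-\ell\ \text{ and }\ \sigma g=g^{-1}\sigma .
\]
It is \emph{exceptional} if it has defect $1$ and is of kind (I) with $\sigma^2\ne-\ell$, or of kind (II) with $g\ne\pm1$.
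\end{definition}

For each kind, $\cA=\Z[g^{\pm1}]+\Z[g^{\pm1}]\sigma$ is a ring, and it is closed under adjoints because $\sigma^T=\ell\sigma^{-1}$. Its products and adjoints are given by the same rules for all triples of that kind. Every nonzero $\cA$-stable rational subspace has dimension at least $2$.

\subsection{Counting triples}

The following bound needs no mass formula, and it is uniform in the order of $g$. Its proof is an equivariant form of Korkine--Zolotarev reduction.

\begin{lemma}\label{lem:count}
Let $\eta>0$ and $\kappa\in\{2,4\}$. Consider the triples of dimension $N$ with $\det\Lambda\le D$ in which every nonzero $\cA$-stable rational subspace has dimension at least $\kappa$. The number of their isomorphism classes is at most
\[
\exp\Bigl(\bigl(\tfrac1{4\kappa}+\eta\bigr)N^2\log N+C_\eta\,N(N+\log D)\Bigr),
\]
where $C_\eta$ depends only on $\eta$ and $\ell$.
\end{lemma}

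\begin{IEEEproof}
Fix the kind. In each triple we build a flag $0=F_0\subset\dots\subset F_t=\Lambda$ of primitive $\cA$-stable sublattices. Given $F_i\ne\Lambda$, let $P_i$ be the orthogonal projection of $\Lambda$ on $F_i^\perp$, and let $r_i$ be its rank. The projection commutes with $\cA$. Choose $x\in\Lambda$ whose projection $\bar x$ is a shortest nonzero vector of $P_i$, and put
\[
F_i'=F_i+\cA x,\qquad F_{i+1}=\Lambda\cap\Q F_i' .
\]
Let $Q_i\subseteq P_i$ be the projection of $F_{i+1}$. Its rank is $e_i=r_i-r_{i+1}\ge\kappa$.

\emph{Determinants.} The lattice $\cA\bar x$ contains $e_i$ independent vectors of the form $g^j\bar x$ or $g^j\sigma\bar x$. Also, $\bar x$ is shortest in both $P_i$ and $Q_i$. Hadamard's inequality and Minkowski's theorem give
\begin{equation}\label{eq:mink}
\bigl(\|\bar x\|^2/e_i\bigr)^{e_i}\le\det Q_i\le\det(\cA\bar x)\le\bigl(\ell\|\bar x\|^2\bigr)^{e_i},\qquad
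\|\bar x\|^2\le N(\det P_i)^{1/r_i}.
\end{equation}
For $i<t$ put $u_i=-r_i^{-1}\log\det P_i$. Then $u_0\le0$, because $\Lambda$ is integral. Since $\det P_{i+1}=\det P_i/\det Q_i$, the inequalities (\ref{eq:mink}) give $u_{i+1}\le u_i+(e_i/r_{i+1})\log(\ell N)$. Therefore
\begin{equation}\label{eq:detF}
\log\det F_i=\log\det\Lambda+r_iu_i\le\log D+\log(\ell N)\sum_{j<i}e_j\frac{r_i}{r_{j+1}}\qquad(i<t).
\end{equation}
In particular, $\det F_i\le D(\ell N)^N$ for all $i\le t$.

The ranks drop by at least $\kappa$ at each step, so $\sum_{i>j}r_i\le r_{j+1}+r_{j+1}^2/(2\kappa)$. Also $\sum_je_jr_{j+1}\le N^2/2$. Summing (\ref{eq:detF}) yields
\begin{equation}\label{eq:sumdet}
\sum_{i<t}\log\det F_i\le N\log D+\Bigl(\frac{N^2}{4\kappa}+N\Bigr)\log(\ell N).
\end{equation}

We now rebuild $F_{i+1}$ from $F_i$, with its inner product and its $\cA$-action, by three choices.

\emph{First choice.} Write $x=x_0+\bar x$. Then $x_0\in F_i^\star$, and only its class modulo $F_i$ matters. There are $\det F_i$ possibilities.

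\emph{Second choice.} The Euclidean $\cA$-module $\cA\bar x$, with its generator, is determined by the function $\alpha\mapsto\langle\alpha\bar x,\bar x\rangle$ on $\cA$. This function is in turn determined by $e_i$, the characteristic polynomial of $g$ on $Q_i$, and the numbers
\[
\langle g^j\bar x,\bar x\rangle,\qquad\langle g^j\sigma\bar x,\bar x\rangle\qquad(0\le j<e_i).
\]
There are at most $N$ values of $e_i$. Given $e_i$, there are at most $C^{e_i^2}$ polynomials, since their coefficients are integers bounded by $2^{e_i}$. Each of the $2e_i$ numbers is known modulo $1$, because $\langle\alpha x_0,x_0\rangle+\langle\alpha\bar x,\bar x\rangle$ is an integer. Each is at most $\sqrt\ell\,ND$ in absolute value, by (\ref{eq:mink}) and $\det P_i\le D$. Over all $i$, these choices contribute a factor of at most $C^{N^2}D^{2N}$. The first two choices determine $F_i'$.

\emph{Third choice.} It remains to choose the overlattice $F_{i+1}$ of $F_i'$. We have $F_{i+1}/F_i'\cong Q_i/\cA\bar x$, which has order at most $(\ell e_i)^{e_i/2}$ by (\ref{eq:mink}). Let $e_*$ be a constant, fixed below in terms of $\eta$. By (\ref{eq:over}), the steps with $e_i\le e_*$ together contribute at most $(\ell e_*)^{N(N+1)/2}$.

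Suppose $e_i>e_*$. The $\Q[g]$-module $\Q Q_i$ is generated by $\bar x$ and $\sigma\bar x$, so each cyclotomic polynomial divides the characteristic polynomial of $g$ on it at most twice. Only finitely many cyclotomic polynomials have degree below a given bound. So if $e_*$ is large enough, $\Q Q_i$ has at most $\eta e_i/4$ simple constituents. Then $Q_i$ has a filtration whose quotients are at most $\eta e_i/4$ ideals of rings of cyclotomic integers, each generated by two elements. Hence $F_{i+1}/F_i'$ is generated over $\Z[g]$ by at most $\eta e_i/2$ elements.

These elements lie in $(F_i')^\star/F_i'$, a group of order $\det F_i'\le(\ell N)^N\det F_{i+1}\le D(\ell N)^{2N}$. So the steps with $e_i>e_*$ together contribute at most $\bigl(D(\ell N)^{2N}\bigr)^{\eta N/2}$.

The sequences of choices that actually occur form a tree, and every triple appears as a leaf. A tree has at most as many leaves as the largest product of branching numbers along a path from the root, as one sees by descending at random. Multiplying the contributions above and using (\ref{eq:sumdet}) gives the lemma.
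\end{IEEEproof}

\subsection{Exceptional triples are rare}

\begin{lemma}\label{lem:exc}
For large $n$, the exceptional triples of dimension $n$ have total mass at most $C^nn^{-n/4}U_k$.
\end{lemma}

\begin{IEEEproof}
The \emph{special subspaces} of a triple are the kernels of $T=f(\sigma)$, with $f$ in (\ref{eq:types}), for kind (I), and the kernels of $T=g\pm1$ for kind (II). There are at most four. They are $\cA$-stable and mutually orthogonal.

Let $V=\ker T$ be one of them, and let $W=V^\perp$ have dimension $d$. The operator $T$ is normal, has norm at most $4\ell$, and maps the projection $\Lambda_W$ of $\Lambda$ on $W$ into $\Lambda\cap W$. Hence
\begin{equation}\label{eq:glue}
\bigl[\Lambda:(\Lambda\cap V)\perp(\Lambda\cap W)\bigr]=[\Lambda_W:\Lambda\cap W]\le\bigl|\det T|_W\bigr|\le(4\ell)^d .
\end{equation}

\emph{Case 1: every special subspace has dimension at most $9n/10$.} Let $V_0$ be the orthogonal complement of their sum. We claim that its nonzero $\cA$-stable rational subspaces have dimension at least $4$. Their dimensions are even, so it suffices to exclude a plane. For kind (I), a stable plane lies in a special subspace, by (\ref{eq:types}). For kind (II), $\sigma/\sqrt\ell$ would act on the plane as a rotation. So would $g$, which has no eigenvalue $\pm1$ on $V_0$. They would then commute, giving $g=g^{-1}$ on the plane, a contradiction.

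Let $N_0=\dim V_0$, and let $N_1,N_2,\dots$ be the dimensions of the special subspaces. Applying (\ref{eq:glue}) at most four times, we see that $\Lambda$ contains the orthogonal sum of its intersections with these spaces, with index at most $C^n$. Each intersection thus has determinant at most $C^n$. Use Lemma \ref{lem:count} with $\eta=1/200$, taking $\kappa=4$ for $V_0$ and $\kappa=2$ for the others, and then use (\ref{eq:over}). The number of triples is at most $C^{n^2}n^{\tau}$, where
\[
\tau=\frac{N_0^2}{16}+\sum_{i\ge1}\frac{N_i^2}8+\frac{n^2}{200}\le\Bigl(\frac9{80}+\frac1{200}\Bigr)n^2=\Bigl(\frac18-\frac3{400}\Bigr)n^2 .
\]
By (\ref{eq:size}), this is less than $n^{-n/4}U_k$ for large $n$.

\emph{Case 2: some special subspace $V$ has codimension $d<n/10$.} The integer $d$ is even. If $d=0$, an exceptional triple is just a pair of defect $1$ and type $f\ne X^2+\ell$. By Lemma \ref{lem:mass}, these have mass at most $C^nn^{-n/4}U_k$.

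Let $d\ge2$. By (\ref{eq:glue}), both $\Lambda\cap V$ and $\Lambda\cap W$ have defect at most $C^d$. The mass that we want is at most the product of three quantities.
\begin{itemize}
\item The mass of the possible triples on $V$. Up to the kind and the sign of $g$, these are pairs of a quadratic type. By Lemma \ref{lem:mass}, their mass is at most $C^{dn}U_{k-d/2}$.
\item The number of possible triples on $W$. By Lemma \ref{lem:count}, it is at most $(Cd)^{d^2}\le C^{dn}n^{dn/10}$.
\item The number of overlattices of their sum with index at most $(4\ell)^d$. By (\ref{eq:over}), it is at most $C^{dn}$.
\end{itemize}
The quotient $U_k/U_{k-d/2}$ consists of $d/2$ factors $(j-1)!(\sqrt\ell/\pi)^j$ with $9n/20\le j-1<n/2$. Each of them is at least $C^{-n}n^{9n/20}$. The product is therefore at most
\[
C^{dn}\,n^{dn/10-9dn/40}\,U_k=\bigl(C^nn^{-n/8}\bigr)^d\,U_k .
\]
For large $n$, the sum over $d\ge2$ is at most $C^nn^{-n/4}U_k$.
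\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:generic} and \ref{thm:sw}}

Let $\Lambda\in\Omega_n$, and write $r=|\Aut(\Lambda)|$ and $s=s(\Lambda)$. Both numbers are even. The lattice $\Lambda$ carries $r-s$ exceptional triples of kind (I). If $\sigma$ is skew, then $\sigma g$ is skew exactly when $\sigma g=g^{-1}\sigma$. So $\Lambda$ carries $s(s-2)$ exceptional triples of kind (II). Its contribution to the mass in Lemma \ref{lem:exc} is
\[
\frac{r-s+s(s-2)}{r}.
\]
Suppose $\Lambda$ is not generic, that is, $(r,s)\ne(2,2)$. Either $s\le r/2$, or $s>r/2$ and $s\ge4$. In both cases the contribution is at least $1/2$. By Lemma \ref{lem:exc} and (\ref{eq:size}), at most $C^nn^{-n/4}H_n$ classes are not generic.

The three weights
\[
1,\qquad\frac2{|\Aut(\Lambda)|},\qquad\frac{s(\Lambda)}{|\Aut(\Lambda)|}
\]
lie in $[0,1]$, and all equal $1$ on generic classes. The last one sums to $H_n$ by Theorem \ref{thm:exact}. This proves Theorem \ref{thm:generic}.

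By Theorem \ref{thm:exact}, $E_{k,\ell}$ is an average of theta series of modular lattices. So it is at least $1$ and satisfies (\ref{eq:sym}). The ratio $\Theta_\Lambda/E_{k,\ell}$ is thus invariant under $y\mapsto1/(\ell y)$, and for $y\ge1/\sqrt\ell$ it is at most $\Theta_\Lambda(1/\sqrt\ell)$. By (\ref{eq:rs}),
\[
\Theta_\Lambda(y)\le(C\log n)^n\,E_{k,\ell}(y)\qquad\text{for all }y>0 .
\]
Hence replacing the third weight in Theorem \ref{thm:exact} by either of the other two changes the sum by at most $\varepsilon_nH_nE_{k,\ell}(y)$. This gives both formulas of Theorem \ref{thm:sw}. The mass follows by letting $y\to\infty$. \hfill$\blacksquare$

\section{Back to the wiretap channel}\label{sec:wire}

\subsection{Secrecy gain of a typical modular lattice}

We first recall what (\ref{eq:cc}) implies for an arbitrary lattice of volume $v^n$. Set $v^2y=e^{u/k}$, so that $\sqrt y\,\Lambda$ has $e^{-u}$ points per unit volume. For bounded $u$ we can use (\ref{eq:cc}). For large $|u|$ we can use $\Theta_\Lambda(y)\ge\max(1,e^{-u})$, which follows from (\ref{eq:jacobi}). Together they give
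\begin{equation}\label{eq:lower}
\Theta_\Lambda(y)\ge(1-o(1))\,(1+e^{-u}),
\end{equation}
uniformly in $\Lambda$ and $y$.

The function $\varphi(t)=t/4+\log\vartheta_3(e^t)$ is smooth and even, and
\begin{equation}\label{eq:Xi}
\Xi_\Lambda(y)=\frac{e^{n\varphi(u/k)}}{G_\Lambda(u)},\qquad\text{where}\quad G_\Lambda(u)=e^{u/2}\,\Theta_\Lambda(y).
\end{equation}
For $|u|\le2$ the numerator is $(1+o(1))\theta^n$. For $u\ge2$ we have
\begin{equation}\label{eq:tail}
\Xi_\Lambda(y)\le\vartheta_3(e^{2/k})^n=(e^{-1}+o(1))\,\theta^n ,
\end{equation}
and passing to the dual lattice gives the same bound for $u\le-2$. Hence every lattice satisfies $\chi_\Lambda\le(\frac12+o(1))\theta^n$. Typical modular lattices meet both this bound and (\ref{eq:lower}).

\begin{theorem}\label{thm:gain}
Fix a squarefree $\ell>1$, and let $n\to\infty$ through multiples of $4$. There are subsets $\Omega_n'\subseteq\Omega_n$ with $|\Omega_n'|/|\Omega_n|\to1$ such that, uniformly for $\Lambda\in\Omega_n'$,
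\begin{enumerate}
\item $\Theta_\Lambda(y)=(1+o(1))\bigl(1+(\sqrt\ell\,y)^{-n/2}\bigr)$, uniformly in $y>0$;
\item the secrecy function attains its maximum at $y=1/\sqrt\ell$ and nowhere else;
\item $\chi_\Lambda=\bigl(\frac12+o(1)\bigr)\theta^n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $y$ in a compact subset of $(0,\infty)$, the terms of $E_k$ with $cd\ne0$ have total size $o(1)$. So $E_k(y)=1+(-1)^{k/2}y^{-k}+o(1)$. For fixed $u$ and $\sqrt\ell\,y=e^{u/k}$, it follows that $E_{k,\ell}(y)\to1+e^{-u}$.

By Theorems \ref{thm:generic} and \ref{thm:sw}, the mean of $G_\Lambda(u)-2\cosh(u/2)$ over $\Omega_n$ tends to $0$. By (\ref{eq:lower}), this difference is at least $-o(1)$ for every $\Lambda$. So it tends to $0$ in probability. A diagonal argument gives subsets $\Omega_n'$, of proportion tending to $1$, on which $G_\Lambda(u)\to2\cosh(u/2)$ for every rational $u$. As $\Theta_\Lambda$ is decreasing and at least $1$, the first claim follows for $u\ge0$. It follows for $u\le0$ by (\ref{eq:sym}).

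Take any sequence $\Lambda\in\Omega_n'$. For large $k$ and complex $u$ with $|u|<3$, we have $\mathrm{Re}\,e^{u/k}\ge e^{-4/k}$. So $G_\Lambda$ is holomorphic on this disc, and it is bounded there by a constant times $G_\Lambda(-4)$. By Vitali's theorem, $G_\Lambda$ and its derivatives converge uniformly on $[-2,2]$. By (\ref{eq:Xi}),
\[
\frac{d^2}{du^2}\log\Xi_\Lambda=-\frac1{4\cosh^2(u/2)}+o(1)\qquad(|u|\le2).
\]
Thus, for large $n$, $\log\Xi_\Lambda$ is strictly concave on $[-2,2]$. It is even by (\ref{eq:sym}), so its only maximum there is at $u=0$, where $\Xi_\Lambda=(\frac12+o(1))\theta^n$. This exceeds the bound (\ref{eq:tail}), which holds for $|u|\ge2$. Taking $\Omega_n'$ empty for the finitely many small $n$ completes the proof.
\end{IEEEproof}

\subsection{Operating point}

In the coset scheme of \cite{BS}, the theta series of the coarse lattice, rescaled to volume $1$, is evaluated at $2^{-R_r}\gamma_e/(2\pi)$. Here $\gamma_e$ is Eve's signal to noise ratio and $R_r$ is the rate of the random bits. For an $\ell$-modular lattice this number is $\sqrt\ell\,y$. The operating point $y=1/\sqrt\ell$ therefore corresponds to
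\[
\gamma_e=2\pi\cdot2^{R_r},
\]
exactly as in the unimodular case. Changing $\ell$ moves the peak of the secrecy function only through the volume of the lattice.

Other values of $\gamma_e$ are nevertheless covered. By the first claim of Theorem \ref{thm:gain} and (\ref{eq:lower}), a single lattice of $\Omega_n'$ minimizes the theta series among all lattices of its volume, up to a factor $1+o(1)$, at every signal to noise ratio at once.

\section{Conclusion}

For fixed squarefree $\ell>1$ and large dimensions divisible by $4$, the even $\ell$-modular lattices satisfy a Siegel--Weil formula with a superexponentially small relative error. The reason is that almost all of them are unimodular Hermitian lattices over $\Z[\sqrt{-\ell}]$ with no further symmetry. In particular, the Gaussian and Eisenstein structures of the familiar $2$- and $3$-modular lattices are atypical.

The formula of Theorem \ref{thm:sw} is asymptotic, and we have not estimated its constants. In moderate dimensions only the exact weighted formula of Theorem \ref{thm:exact} applies. We have not treated odd lattices, dimensions $n\equiv2\pmod4$, or the smaller family of strongly modular lattices of composite level. Theorem \ref{thm:gain} concerns almost all lattices with $\ell>1$, and it does not settle the conjecture of \cite{BS} on unimodular lattices.

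\end{document}
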